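# THE COMPLEXITY OF PROBABILITY-ONE HOMOTOPIES FOR NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for probability-one homotopies show that a zero curve reaches a solution, but not how long the curve is. This paper determines, up to a constant factor, how large a homotopy must be for its curve to be short in the worst case. The problem is to find a point with $\|\nabla f\|<\varepsilon$, where $f$ is a function of $n$ variables with normalized derivatives that increases radially outside the unit ball. Steepest descent needs $O(\varepsilon^{-2})$ steps. The homotopies considered have $N$ unknowns and use derivatives of $f$, up to a fixed order, at points that are among the unknowns. They are either piecewise polynomial, with degree and number of pieces per unknown bounded by a fixed power of $1/\varepsilon$, or smooth, with conditioning so bounded. If $n$ is large and $N\le cn\log(1/\varepsilon)$, then for some $f$ the regular zero curve must, with high probability, be followed for arc length $\varepsilon^{-cn}$. Up to the constant in the exponent this is the cost of exhaustive search, and $\varepsilon^{-c}$ adaptive restarts do not help. Conversely, an explicit probability-one homotopy with $O(n\log(1/\varepsilon))$ unknowns finds such a point along a curve of polynomial length without turning points.

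**Key words.** arc length, complexity, homotopy algorithm, nonconvex optimization, probability-one homotopy, reversible computation

**AMS subject classifications.** 65H20, 65K05, 68Q17, 90C26, 90C60

## 1. Introduction.

A probability-one homotopy algorithm converts a problem into a system of equations, embeds the system in a family with a known starting solution, and follows a curve of zeros to the answer. Chow, Mallet-Paret, and Yorke [5] showed that a random parameter makes the curve smooth, and reliable software exists for following it [18]. Watson [17] gave conditions under which the curve reaches a stationary point of a nonlinear program; see also [13]. These theorems put no bound on the length of the curve. They also leave open a question raised in [17, §2]: is it wise to turn an optimization problem into a nonlinear system, which may be the harder of the two? This paper answers that question in the worst case for smooth nonconvex minimization, for a large class of homotopy maps at once.

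Known results do not settle the matter. For Brouwer fixed points no homotopy can be fast, because no algorithm based on function evaluations can be [10]. That argument is unavailable for minimization, where steepest descent finds a point with $\|\nabla f\|<\varepsilon$ in $O(\varepsilon^{-2})$ steps in every dimension (see [4] for lower bounds). Exponential behavior is known for particular paths, including the Lemke–Howson path [16], the Lasso path [14], and the central path [1], but such examples do not exclude a better map. The PSPACE-completeness theorem of [9] concerns the particular solution at the end of a path. The smoothed bounds of [2] concern general fixed point problems and are exponential in the dimension.

Suppose a homotopy has $N$ unknowns and resolution $Q$. Resolution, defined in §2, bounds either the algebraic complexity of the formula or its conditioning. Call $N\log(Q/\varepsilon)$ the *size* of the homotopy. For the class of objectives in §2 and large $n$, there is a threshold at size $n\log^2(1/\varepsilon)$.

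- If the size is at most $cn\log^2(1/\varepsilon)$, some objective forces the curve to be followed for arc length $\varepsilon^{-cn}$, except with probability $\varepsilon^{cn}$. This remains true if the method may restart $\varepsilon^{-c}$ times, choosing each new map and start point from everything it has seen (Theorem 7.1).
- There is a homotopy of size $Cn\log^2(1/\varepsilon)$ whose curve, with probability one, has no turning points and finds an $\varepsilon$-stationary point within arc length $O(\sqrt n\,\varepsilon^{-5})$ (Theorem 4.1).

The standard maps have $N=O(n)$ and $Q=O(1)$. Their curves can therefore be exponentially long at a fixed accuracy, at which steepest descent needs a bounded number of steps.

The reason is that a zero curve can be followed in either direction. A homotopy is thus a reversible computation whose only memory is its unknowns, whereas a descent method is free to forget. Several ideas used to exploit this come from elsewhere. The upper bound uses Bennett's pebbling strategy [3]. The lower bound uses the optimality of that strategy [12], [6], and adapts to curves the argument by which Frank and Ammer [8] separated reversible from irreversible oracle machines. The hard functions contain a long hidden path as in [10], routed through two blocks of coordinates as in [15]. Using a second hard problem to conceal the stationary points that such a path creates in a gradient field is an idea of Fearnley, Goldberg, Hollender, and Savani [7]; a periodic relative appears in [11]. Those two constructions are planar, and their accuracy shrinks as the embedded instance grows. Here the path is exponentially long in $n$, while the accuracy does not depend on $n$.

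The model is set up in §2. The canonical map is treated in §3 and the efficient homotopy in §4. Section 5 constructs the hard functions. The lower bound is proved for a single homotopy in §6 and for methods with restarts in §7.

## 2. Background and notation.

Let $E^n$ be Euclidean space, with $\|\cdot\|$ the 2-norm or the induced operator norm. Fix an integer $r\ge1$, the highest order of derivative that a homotopy may use. The letters $c$ and $C$ denote positive constants depending only on $r$, and $0<\varepsilon\le 1/2$.

Let $\mathcal F$ be the set of $C^{r+2}$ functions $f:E^n\to E$ such that

$$\|D^jf(x)\|\le1\quad(2\le j\le r+2,\ x\in E^n),\qquad x\cdot\nabla f(x)>0\quad(\|x\|\ge1).$$

Such an $f$ has a minimum point in the open unit ball. Hence

$$f(0)-\min f\le\tfrac12,\qquad \|\nabla f(x)\|\le2\quad(\|x\|\le1).\tag{2.1}$$

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|<\varepsilon$. Searching an $\varepsilon$-net of the unit ball finds one with $(C/\varepsilon)^n$ evaluations.

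A *homotopy* consists of integers $k\ge1$ and $N\ge kn$, an open set $\Omega\subset E^{N+1}$, a start point $\zeta^0\in\Omega$, and a $C^1$ map $R$ with values in $E^N$. None of these depends on $f$. Points of $\Omega$ are written $\zeta=(\lambda,x^1,\dots,x^k,w)$, and the blocks $x^j\in E^n$ are the *sample points* of $\zeta$. The homotopy map for $f$ is

$$\rho^f(\zeta)=R\big(\zeta,\,J^rf(x^1),\dots,J^rf(x^k)\big),\tag{2.2}$$

where $J^rf$ lists the derivatives of orders $0,\dots,r$. The vector $w$ holds multipliers and any other auxiliary unknowns. Nothing is assumed about the role of $\lambda$ or the system at $\lambda=1$.

The homotopy has *resolution* $Q\ge2$ if it is of one of the following types.

**(A)** There is a list of at most $Q^N$ polynomial maps of degree at most $Q$ such that $R$ agrees at every point with one of them. In this case a zero of $\rho^f$ is *admissible* if $D\rho^f$ has rank $N$ there.

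**(B)** $\Omega$ is convex with diameter at most $Q$, and $D\rho^f$ has Lipschitz constant at most $Q$ for every $f\in\mathcal F$. In this case a zero is *admissible* if all $N$ singular values of $D\rho^f$ exceed $1/Q$ there.

Type (A) places no restriction on coefficients or conditioning, and type (B) places none on the form of $R$. The *size* at accuracy $\varepsilon$ is $N\log(Q/\varepsilon)$.

The admissible zeros form a one-dimensional manifold. A *path* for $f$ is a unit speed curve $\zeta(s)$, $0\le s\le\ell$, which for $s<\ell$ is injective and consists of admissible zeros. Its last point may be singular. Given a length $\Lambda$, let $\Gamma(f,\zeta)$ consist of $\zeta$ and all paths from $\zeta$ of length at most $\Lambda$. This set is the union of at most two paths.

By (2.2), a path for $f$ is also a path for any function that agrees with $f$ near the sample points of $\zeta(s)$ for all $s<\ell$. Likewise $\Gamma(f,\zeta)$ is unchanged if $f$ is altered away from the sample points of $\Gamma(f,\zeta)$.

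A *homotopy method* draws a random parameter $a$, with any distribution, and works in stages. In each stage it chooses a homotopy. It is then told $\Gamma(f,\zeta^0)$ and the germs of $f$ at all sample points of that set. Each choice may depend arbitrarily on $a$ and on what the method has been told. The method *succeeds* if one of these sample points is $\varepsilon$-stationary; this event is assumed measurable in $a$. An ordinary probability-one homotopy is a method with one stage.

The first lemma is the basic result of the probability-one theory [5], [17, Lemmas 2.1 and 2.2].

**LEMMA 2.1.** *Let $\rho(a,\lambda,x)\in E^n$ be $C^2$ for $0\le\lambda<1$ and $x\in E^n$, with Jacobian matrix of full rank at every zero. Suppose that $\rho(a,0,\cdot)$ has exactly one zero, which is nonsingular. Then for almost all $a$ a zero curve of $\rho_a=\rho(a,\cdot,\cdot)$ starts at this zero, $D\rho_a$ has full rank along it, and the curve either is unbounded or accumulates at $\lambda=1$.*

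The second lemma concerns the *reversible pebble game* on the positions $1,2,\dots$. Position $0$ always counts as occupied, and the others are initially empty. A move adds or removes a pebble at $i$, and is legal if $i-1$ is occupied. The lemma is from [3], [12], [6], and its short proof is included.

**LEMMA 2.2.** (i) *With $j+1$ pebbles, every position $1,\dots,2^j$ can be visited in $3^j$ moves.* (ii) *With at most $\nu$ pebbles in use at any time, no position beyond $2^\nu-1$ can be visited.*

*Proof.* (i) To leave a single pebble at distance $2^j$ from an occupied position, leave one at distance $2^{j-1}$, repeat from there, and undo the first of these two sequences.

(ii) Use induction on $\nu$, the case $\nu=0$ being trivial. Call the positions $1,\dots,2^{\nu-1}$ near and the later ones far. Suppose that at some time a far position is occupied and no near one is. Just after the last time at which all far positions were empty, position $2^{\nu-1}$ was occupied. Since then the near positions have held at most $\nu-1$ pebbles. Reversing the near moves contradicts the induction hypothesis.

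Thus the far positions never hold more than $\nu-1$ pebbles. Their moves form a game with origin $2^{\nu-1}$, and the induction hypothesis completes the proof. □

Finally, fix two cutoff functions. Let $\tau(s)$ be $0$ for $s\le0$ and $1$ for $s\ge1$, with $\tau'$ proportional to $(s(1-s))^{r+2}$ in between. Then $\tau$ is $C^{r+2}$ and $\min(\tau,1-\tau)\le\tau'$. For $w$ in any Euclidean space let $\beta(w)=\tau(2-\|w\|^2)$. Thus $\beta=1$ for $\|w\|\le1$, $\beta=0$ for $\|w\|\ge\sqrt2$, and

$$w\cdot\nabla\beta(w)\le0,\qquad\|\nabla\beta\|\ge\min(\beta,1-\beta).\tag{2.3}$$

## 3. The canonical homotopy.

The simplest map is

$$\rho_a(\lambda,x)=\lambda\nabla f(x)+(1-\lambda)(x-a).\tag{3.1}$$

It converges on all of $\mathcal F$, and a standard volume argument bounds its cost.

**THEOREM 3.1.** *Let $f\in\mathcal F$, and let $a$ be uniform in the unit ball. With probability one the zero curve of (3.1) from $(0,a)$ reaches an $\varepsilon$-stationary point. The expected arc length needed is at most $(2/\varepsilon)(3+2/\varepsilon)^n$.*

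*Proof.* For $\|x\|=1$ one has $x\cdot\rho_a>0$. By Lemma 2.1 the curve stays in the unit ball $B$ and accumulates at $\lambda=1$. Put $t=\lambda/(1-\lambda)$, a change of variable that does not decrease lengths. The zeros are the solutions of $x+t\nabla f(x)=a$, and at $t=2/\varepsilon$ they are $\varepsilon$-stationary.

On $[0,2/\varepsilon]\times B$, the derivative of $(t,x)\mapsto x+t\nabla f(x)$ has norm at most $3+2/\varepsilon$. By the coarea formula, the integral over $a$ of the lengths of its level sets is at most $(2/\varepsilon)(3+2/\varepsilon)^n\operatorname{vol}B$. □

This bound is no better than exhaustive search. It will be shown in §7 that only the constant in the exponent can be improved.

## 4. A larger homotopy with short zero curves.

Writing one block of equations for each step of steepest descent gives a short curve, but requires about $n/\varepsilon^2$ unknowns. Lemma 2.2 suggests keeping only a few iterates at a time. An iterate whose predecessor has been discarded still needs equations to hold it in place, and these are supplied by rounding it to a lattice.

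**THEOREM 4.1.** *For every $n$ and $\varepsilon$ there is a random homotopy of type (A), using only gradients, with $N\le Cn\log(1/\varepsilon)$ and $Q\le C\varepsilon^{-6}$, that has the following properties for every $f\in\mathcal F$. The map $\rho_a^f$ is $C^2$ and has a unique zero at $\lambda=0$. For almost all $a$, the zero curve from that point reaches $\lambda=1$, the Jacobian matrix in the $N$ unknowns other than $\lambda$ is nonsingular along it, its arc length is at most $C\sqrt n\,\varepsilon^{-5}$, and one of its sample points is $\varepsilon$-stationary.*

*Moreover, for some $Q'\le(Cn/\varepsilon)^C$ the homotopy is of type (B) with resolution $Q'$, and the curve is admissible in that sense with probability at least $1/2$.*

*Proof.* Let $T$ be the power of two with $2/\varepsilon^2\le T<4/\varepsilon^2$, and let $\Delta=\varepsilon/(2\sqrt n)$. Let $a=(a_1,\dots,a_T)$ have independent components uniform in $[-\Delta/2,\Delta/2]^n$. Set $x_0=0$, and let $x_t$ be the point of $\Delta\mathbb Z^n$ nearest to

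$$w_t=x_{t-1}-\nabla f(x_{t-1})+a_t.$$

Ties have probability zero. Each step differs from a gradient step by at most $\varepsilon/2$, so

$$f(x_t)\le f(x_{t-1})-\tfrac12\|\nabla f(x_{t-1})\|^2+\tfrac18\varepsilon^2.$$

By (2.1), $\sum_{t<T}\|\nabla f(x_t)\|^2\le1+T\varepsilon^2/4$. Hence some $x_t$ is $\varepsilon$-stationary, and $\|x_t\|\le5/\varepsilon$ for all $t$.

Let $P$ be the odd function of period $\Delta$ given on $[0,\Delta/2]$ by

$$P(y)=\tfrac{\Delta}{2}\,(\xi-2\xi^3+\xi^4),\qquad\xi=2y/\Delta.$$

It is $C^2$, it is concave on $[0,\Delta/2]$, and $P'(0)=1$. Apply $P$ to vectors componentwise.

Take the play of Lemma 2.2(i) that visits $1,\dots,T$. Use one block $x^j\in E^n$ for each pebble, and one more block, fixed at $0$, for position $0$. An unused pebble has the equation $x^j=0$, and a resting pebble has the equation $P(x^j)=0$.

Divide $0\le\lambda\le1$ into equal intervals, two for each move. On each interval let $\tau$ denote the cutoff function rescaled to rise from $0$ to $1$. Suppose a move places pebble $j$ at $t$, while block $j'$ is at $t-1$. Put $w=x^{j'}-\nabla f(x^{j'})+a_t$. On the two intervals of this move, the equations for $x^j$ are, in order,

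$$x^j-\tau w=0,\qquad(1-\tau)(x^j-w)+\tau P(x^j)=0.\tag{4.1}$$

A removal runs through the same equations backward. The resulting map is $C^2$, and its only zero at $\lambda=0$ is the origin.

Consider one component of the second equation in (4.1). By periodicity and oddness, assume $0\le w<\Delta/2$, and set $\kappa=1/2-w/\Delta>0$. If $w=0$, then $y=0$ is a solution with derivative $1$ throughout. Otherwise, for $0<\tau<1$, the function

$$g(y)=(1-\tau)(y-w)+\tau P(y)$$

is concave on $[0,\Delta/2]$, negative at $0$, and positive at $w$ and $\Delta/2$. It has one zero $y$ in $(0,w)$. Comparison with the chords to $\Delta/2$ and to $w$ gives

$$g'(y)\ge2(1-\tau)\kappa,\qquad g'(y)\ge\tau P(w)/w\ge2\tau\kappa.$$

Thus $g'(y)\ge\kappa$. Since $\partial g/\partial\tau>0$ there, the zero moves monotonically from $w$ to $0$. At both ends $g'=1$.

It follows by induction on the moves that a pebble resting at $t$ holds $x_t$, and that a removal retraces the branch by which $x_t$ was computed. The Jacobian matrix in the unknowns is the identity except in the rows of the moving block. Those rows contain a diagonal block with entries at least $\min\kappa$, and one other block of norm at most $2$. So the matrix is nonsingular. Each move changes the unknowns along a curve of length at most $6/\varepsilon+n\Delta$, and there are $T^{\log_23}\le C\varepsilon^{-4}$ moves. This gives the length bound.

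Let $\Omega$ be the product of $(-1,2)$ with balls of radius $6/\varepsilon$, and let the map be constant in $\lambda$ outside $[0,1]$. By a volume count, each ball meets at most $(C/\varepsilon^2)^n$ cubes of the grid of side $\Delta/2$. The degrees are bounded, so (A) holds with $Q\le C\varepsilon^{-6}$.

The second derivatives of $\rho_a^f$ on $\Omega$ are polynomially bounded in $n/\varepsilon$. Given $x_{t-1}$, each component of $w_t$ is uniform modulo $\Delta$. Hence with probability at least $1/2$ all $nT$ numbers $\kappa$ exceed $1/(4nT)$. This proves the last assertion. □

This map simulates steepest descent and is not proposed for computation. Its purpose is to show where a lower bound must stop.

## 5. A family of hard objective functions.

The hard function is a bowl whose minimum point has been drained by a thin canyon. The canyon winds exponentially often around a circle, at hidden locations. Its floor cannot descend at a fixed rate for so long, and therefore steps up once in every turn. The foot of each step is in turn drained through a short chain of funnels. Each funnel reveals the location of the next one but not of the previous one. All nearly stationary points lie at the end of the canyon or at the last funnel.

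Let $n\ge803$ and $m=\lfloor(n-3)/4\rfloor$. For a sufficiently large integer $L$, put

$$\sigma=L^{-1},\quad\delta=L^{-2},\quad\mu=L^{-5},\quad H=L^{\lfloor m/20\rfloor}\ge L^{10},\quad M=H^2.$$

Write $X=4x=(u,v,y,z)$, where $u\in E^2$, $v\in E$, and each of $y,z$ consists of two blocks of dimension at least $m$. Let $z^{[i]}$ denote the first block of $z$ if $i$ is even and the second if $i$ is odd, and similarly for $y^{[j]}$. Regard $E^m$ as a subspace of each block.

In the ball of radius $\sigma$ in $E^m$, take a maximal set that contains $0$ and has mutual distances greater than $8\delta$. It has at least $(L/8)^m\ge H^{13}$ points. Choose from it disjoint sets $K_1,\dots,K_M$ of $H^{10}$ nonzero points each. The *keys*

$$z_i\in K_i\quad(1\le i\le L),\qquad y_j\in K_j\quad(1\le j\le M)$$

are independent and uniformly distributed. Keys with any other index are zero. The corresponding *slabs* are

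$$Z_i=\{X:\|z^{[i]}-z_i\|\le2\delta\}\quad(0\le i\le L),\qquad Y_j=\{X:\|y^{[j]}-y_j\|\le2\delta\}\quad(1\le j\le M).$$

The funnels are constructed first. For $0\le\theta\le1$ let $\xi=(4L+6)(\theta-\frac14)$, and for $0\le i\le L$ let

$$e_i=\tau(\xi-2i-1)\,z_{i+1},\qquad \varrho_i=2\sigma+(\delta-2\sigma)\,\tau(\xi-2i-1),$$

$$B_i=\beta\Big(\frac{z^{[i]}-z_i}{\delta}\Big)\,\beta\Big(\frac{z^{[i+1]}-e_i}{\varrho_i}\Big).$$

Define

$$W(\theta,z)=-\theta+\tau(\xi)-\sum_{i=0}^L\big[\tau(\xi-2i)-\tau(\xi-2i-2)\big]B_i.\tag{5.1}$$

Then $|W|\le2$, and $W$ extends to a $C^{r+2}$ function of period $1$ in $\theta$, equal to $-\theta$ for $|\theta|\le1/4$. Its derivatives of order $j\le r+2$ are bounded by $CL^{2j}$. The $i$th term of the sum is supported in $Z_i$ and involves only the keys $z_i$ and $z_{i+1}$.

**LEMMA 5.1.** *At every point outside $Z_L$, one of the following holds.*

(a) *There is a vector $w$ with $\|w\|\le C$, $|z\cdot w|\le C/L$, and $(\partial_\theta+w\cdot\nabla_z)W\le-1$.*

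(b) *$\|z\|\ge\delta$ and $z\cdot\nabla_zW\ge0$.*

*Proof.* For $0\le\xi\le1$, $W=-\theta+\tau(\xi)(1-B_0)$, where $B_0$ does not depend on $\theta$ and is nonincreasing along rays from $z=0$. If $\|z\|\le\delta$, then $B_0=1$ and (a) holds with $w=0$. Otherwise (b) holds.

For $2i+1\le\xi\le2i+2$, $W=1-\theta-B_i$. Outside the support of the second factor of $B_i$, take $w=0$. Inside it, let $w$ vanish in block $[i]$, and put

$$w^{[i+1]}=\partial_\theta e_i+(\partial_\theta\varrho_i)\,(z^{[i+1]}-e_i)/\varrho_i.$$

The derivative $\partial_\theta+w\cdot\nabla_z$ annihilates $B_i$. Also $\|w\|\le CL\sigma=C$ and $\|z^{[i+1]}\|\le4\sigma$, so (a) holds.

For $2i+2\le\xi\le2i+3$ with $i<L$,

$$W=1-\theta-B_i-\tau(\xi-2i-2)\,(B_{i+1}-B_i).$$

Here $B_i$ and $B_{i+1}$ do not depend on $\theta$, and they have the same factor in block $[i+1]$. In block $[i]$, the factor $\beta(z^{[i]}/2\sigma)$ of $B_{i+1}$ equals $1$ on the support of $B_i$. Hence $B_{i+1}\ge B_i$, and (a) holds with $w=0$.

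For all other $\xi$, $\partial_\theta W=-1$ outside $Z_L$. □

The canyon needs coordinates near a circle through the origin. Let $u_c=(-1,0)$ and $q=(\|u-u_c\|^2-1)/2$. Let $\theta(u)\in E/\mathbb Z$ be the polar angle about $u_c$ divided by $2\pi$, modified to be piecewise rational. To make the modification, use the four sectors bounded by the diagonals. On each of them replace the arctangent of the slope by a $C^1$-close odd polynomial with the same derivatives of orders $0,\dots,r+2$ at $\pm1$. Then $(\theta,q)$ are $C^{r+2}$ coordinates on the annulus $|q|\le0.4$, and both vanish at $u=0$.

Let $h_0$ be the quadratic Taylor polynomial of $\theta^2+q^2$ at $0$, and put

$$h=h_0+\beta(u/\theta_1)(\theta^2+q^2-h_0).$$

For a small constant $\theta_1>0$ one has $u\cdot\nabla h\ge c\|u\|^2$ everywhere. Fix $0<\theta_0<1/4$ such that $h=\theta^2+q^2$ when $|\theta|,|q|\le\theta_0$.

Constants $A$ (large), $\eta$ (small), and $\iota$ (small compared with $\eta$) are now fixed in that order, independently of $n$ and $L$. The canyon is parametrized by $t\ge-\theta_0$. Its height and depth are

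$$\bar v(t)=\tau(4t/\theta_0-1),\qquad d(t)=A\,\tau\big((t+\theta_0)/2\theta_0\big).$$

For $j/2\le t\le(j+1)/2$, its position $\bar y(t)$ is given by

$$\bar y^{[j]}=y_j,\qquad\bar y^{[j+1]}=y_{j-1}+\tau(4t-2j-1)(y_{j+1}-y_{j-1}).$$

In particular $\bar y=0$ for $t\le1/4$. Set

$$\omega_t=(q,\ v-\bar v(t),\ y-\bar y(t)),\qquad\psi=\beta\big(4(q,v-1,y)\big),$$

$$F_0=\iota h(u)+\tfrac12(v^2+\|y\|^2+\|z\|^2)+\eta\,\psi\,\beta(z)\,W(-\theta,z),$$

$$G_t=\eta\psi\,[W(\theta,z)-W(-\theta,z)]-d(t).$$

For an integer $1\le J\le M$ define

$$F=F_0+\beta(z)\sum_{t\equiv\theta\ (\mathrm{mod}\ 1),\ t\ge-\theta_0}\tau(J+1-2t)\,\beta(\omega_t/\mu)\,G_t.\tag{5.2}$$

The term with $j/2\le t\le(j+1)/2$ vanishes unless $y^{[j]}$ is within $2\mu$ of $y_j$. All $t$ in the sum have $j=\lfloor 2t\rfloor$ of the same parity, and the corresponding keys are distinct. So at most one term is nonzero at any point.

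The *full function* is (5.2) with $J=M$. A *test function* is (5.2) with any $J$ and with any terms deleted from the sum in (5.1). Two observations will be used repeatedly.

- Deleting terms $i-1$ and $i$ removes all dependence on $z_i$, and changes $F$ only in $Z_{i-1}\cup Z_i$.
- Replacing $M$ by $J$ removes all dependence on $y_j$ for $j\ge J+2$, and changes $F$ only in $\bigcup_{j\ge J}Y_j$.

**LEMMA 5.2.** *There is a number $K\le C\mu^{-(r+2)}$ such that $F(4x)/K\in\mathcal F$ for every test function $F$. Each test function is given on at most $CML^2$ closed pieces by rational functions of degree at most $C$, with denominators that do not vanish on their pieces. For the full function,*

$$\|\nabla F\|\ge c\mu\quad\text{outside }Z_L\cup Y_M.$$

*Proof.* The derivatives of order $2\le j\le r+2$ are bounded by $C\mu^{-j}$, independently of $n$, since only boundedly many cutoffs are active at a point. For $\|X\|\ge4$ only the first two terms of $F_0$ remain, so $X\cdot\nabla F>0$. A piece is specified by the index $j$, the intervals containing $\xi$ for $\theta$ and for $-\theta$, and the branches of boundedly many cutoffs and of $\theta$. This proves the first two assertions.

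For the last assertion let $X\notin Z_L\cup Y_M$. There are five cases.

*Case 1: $\|z\|\ge1$.* Here $W$ does not depend on $z$. The dependence of $F$ on $z$ has the form $\frac12\|z\|^2+\beta(z)\Theta$, with $\Theta\le2\eta$ independent of $z$. By (2.3), $z\cdot\nabla_zF\ge\|z\|^2-C\eta\ge\frac12\|z\|^2$.

In the remaining cases $\beta(z)=1$.

*Case 2: $X$ is outside the canyon,* meaning that $\|\omega_t\|>\sqrt2\mu$ for every $t\le(M+1)/2$ in the sum. Then $F=F_0$ near $X$. On the support of $\psi$, $\partial_vF\ge0.6-C\eta$. Elsewhere $\|\nabla F\|\ge c\|(u,v,y)\|\ge c\mu$, because points with $(u,v,y)$ closer to the origin lie in the canyon.

In the last three cases $X$ is in the canyon at a parameter $t\le M/2$. Write $\omega=\omega_t$ and $b=\beta(\omega/\mu)$.

*Case 3: $t\le\theta_0/4$.* Here $\omega=(q,v,y)$, $\psi=0$, and

$$F=\iota(t^2+q^2)+\tfrac12(v^2+\|y\|^2+\|z\|^2)-d(t)\,b.$$

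If $\|\omega\|\ge\mu$, then $\omega\cdot\nabla_\omega F\ge\iota\|\omega\|^2$ by (2.3). Otherwise $b=1$ and $\partial_\theta F=2\iota t-d'(t)\le-\iota\theta_0$. The last inequality follows from $d'\ge0$ for $t\le-\theta_0/2$, and from $d'\ge2$ for $|t|\le\theta_0/2$.

For $t\ge\theta_0/4$ one has $G_t\le-1$, and (2.3) gives

$$\|\nabla_\omega F\|\ge\mu^{-1}\min(b,1-b)-C.$$

It may therefore be assumed that $\min(b,1-b)\le C\mu$. Let $F_1=F_0+G_t$, and let

$$\partial=\partial_\theta+\bar v'(t)\,\partial_v+\bar y'(t)\cdot\nabla_y$$

be the derivative along the canyon. Both $\partial$ and $\nabla_z$ annihilate $b$, and $\|\nabla G_t\|\le CL^2$. So, in bounded combinations of these directions, the derivative of $F$ differs from that of $F_0$ (if $b$ is small) or of $F_1$ (if $1-b$ is small) by at most $C\mu L^2=CL^{-3}$. It suffices to find, for each of $F_0$ and $F_1$, such a derivative of magnitude at least $cL^{-2}$.

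*Case 4: $\theta_0/4\le t\le\theta_0/2$.* Here $\bar y=0$ and $W(\pm\theta,z)=\mp t$. In the canyon $v\ge-2\mu$ and $\partial_v\psi\ge0$. Hence

$$\partial F_0=2\iota t+v\bar v'+\eta(\psi+t\,\bar v'\partial_v\psi)\ge\tfrac12\iota\theta_0-C\mu.$$

Also $\partial F_1+d'(t)$ is bounded independently of $A$, so $\partial F_1\le-1$ for $A$ large.

*Case 5: $t\ge\theta_0/2$.* Here $\bar v=1$ and $\psi=1$. With $g=\iota h+\frac12(v^2+\|y\|^2)$,

$$F_0=g+\tfrac12\|z\|^2+\eta W(-\theta,z),\qquad F_1=g-d(t)+\tfrac12\|z\|^2+\eta W(\theta,z),$$

and $|\partial g|\le C_0(\iota+\sigma^2)$, where $C_0$ does not depend on $\iota$ or $\eta$. Apply Lemma 5.1 at $(\theta,z)$. In case (a), $(\partial+w\cdot\nabla_z)F_1\le-\eta/2$. In case (b), the derivative of $F_1$ along $z/\|z\|$ is at least $\delta$. For $F_0$, apply the lemma at $(-\theta,z)$ and replace $\partial$ by $-\partial$. □

From now on every test function is taken in its normalized form $F(4x)/K$, and $f$ denotes the normalized full function. It satisfies

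$$\|\nabla f(x)\|\ge cL^{-5(r+3)}\quad\text{unless }4x\in Z_L\cup Y_M.\tag{5.3}$$

## 6. A single homotopy.

Fix a homotopy of resolution $Q$ with $k\le L$, and take $\Lambda=H$. The only use of the resolution is to bound the total length of all zero curves, including those that are not followed.

**LEMMA 6.1.** *There is an integer $p$ with*

$$1\le p\le C\Big(k+\frac{N\log Q}{\log H}\Big)$$

*such that, for every test function $\varphi$, the admissible zeros of $\rho^\varphi$ within distance $H+1$ of $\zeta^0$ have total length at most $H^p$.*

*Proof.* Consider type (A). When finitely many closed sets cover an open set, the closures of their interiors also cover it. Hence at each point $J^r\varphi$ equals the jet of one of the rational formulas in Lemma 5.2. By the same argument, at each point the value and derivative of $\rho^\varphi$ equal those of one of at most $Q^N(CML^2)^k$ rational maps.

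Fix one of these maps and a hyperplane on which one coordinate of $\zeta$ is constant. Introduce $k$ unknowns for the reciprocals of the denominators. A transversal intersection of the admissible zeros with the hyperplane becomes a nonsingular solution of $N+k$ polynomial equations of degree at most $CQ$ in $N+k$ unknowns. By Bézout's theorem there are at most $(CQ)^{N+k}$ of these. The length of a curve is at most the sum of the total variations of its coordinates. Integrating the number of intersections therefore bounds the length by

$$2(N+1)(H+1)\,Q^N(CML^2)^k(CQ)^{N+k}.$$

Consider type (B), and put $\alpha=1/(8Q^2)$. At most $(CQ^3)^{N+1}$ balls of radius $\alpha$, centered at admissible zeros, cover all admissible zeros. If $\zeta,\zeta'$ are zeros in the ball about $\zeta^*$, then

$$\|D\rho^\varphi(\zeta^*)(\zeta-\zeta')\|\le Q\alpha\|\zeta-\zeta'\|.$$

So the component of $\zeta-\zeta'$ orthogonal to the kernel of $D\rho^\varphi(\zeta^*)$ has norm at most $\|\zeta-\zeta'\|/8$. The zeros in the ball thus lie on a Lipschitz graph over that line, and have length at most $4\alpha$.

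Taking logarithms proves the lemma in both cases. □

Say that $\zeta$ *touches* a slab if $4x^j$ lies in the slab for one of its sample points $x^j$. The slabs for different possible keys in one block are more than $4\delta$ apart. So along a path of length $\ell$, one block of one sample point visits at most $\ell/\delta+1$ of them, and at most one if $\ell\le\delta$. Consequently, if $\Gamma$ is a union of two paths of length at most $H$ and is independent of the key $z_i$, then

$$\Pr[\Gamma\text{ touches }Z_i]\le\frac{2k(H/\delta+1)}{H^{10}}\le H^{-8}.\tag{6.1}$$

The same holds for $y_j$ and $Y_j$.

The canyon is simply too long to follow.

**LEMMA 6.2.** *Let $j_0\ge0$, and fix all $z_i$ and all $y_j$ with $j\le j_0+1$. With probability at least $1-H^{-4}$, $\Gamma(f,\zeta^0)$ touches no $Y_j$ with $j\ge j_0+HL^5$.*

*Proof.* Suppose a path from $\zeta^0$ of length at most $H$ touches such a $Y_j$. It touches at most $2k(H/\delta+1)\le4HL^3$ of the slabs $Y_1,\dots,Y_M$. So it misses two consecutive ones, $Y_J$ and $Y_{J+1}$, with $j_0<J$ and $J+1<j$.

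Stop the path when it first touches some $Y_{j'}$ with $j'\ge J+2$. The stopped path is a path for the test function $\varphi$ in which $M$ is replaced by $J$. Thus $\Gamma(\varphi,\zeta^0)$ touches $Y_{j'}$, although $\varphi$ does not depend on $y_{j'}$. Summing (6.1) over at most $M^2=H^4$ pairs $(J,j')$ proves the lemma. □

The chain of funnels is short, and here reversibility is needed.

**LEMMA 6.3.** *Suppose $2^{4k+2p}<\sqrt L$. Let $i_0\ge0$, and fix all $y_j$ and all $z_i$ with $i\le i_0$. With probability at least $1-H^{-4}$, $\Gamma(f,\zeta^0)$ touches no $Z_i$ with $i\ge i_0+\sqrt L$.*

*Proof.* Let $\zeta(s)$, $0\le s\le\ell\le H$, be any path for $f$ from $\zeta^0$. Let $T_i$ be the closed set of times at which it touches $Z_i$.

For $i_0+2\le i\le L$, say that $i$ is *remembered* at time $s$ if there is a time $s'\in T_i$ such that no point of $T_{i-1}$ lies strictly between $s$ and $s'$. The time $s'$ may precede, follow, or equal $s$. Let $\Pi(s)$ be the set of remembered indices.

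For a set $I$ of indices, let $f_I$ be obtained from $f$ by deleting terms $i-1$ and $i$ of (5.1) for each $i\in I$. It does not depend on the keys $z_i$, $i\in I$. Three facts will be established, with exceptional events that do not depend on the path.

(i) *Except with probability $2LH^{-8}$, $\Pi(0)$ is empty.* By (6.1), except with probability $LH^{-8}$ the point $\zeta^0$ touches no $Z_i$ with $i>i_0$. Suppose this holds and $i\in\Pi(0)$. Before its first touch of $Z_i$, the path touches neither $Z_{i-1}$ nor $Z_i$. Hence $\Gamma(f_{\{i\}},\zeta^0)$ touches $Z_i$. This has probability at most $H^{-8}$ for each $i$.

(ii) *Except with probability $H^{-5}$, $|\Pi(s)|\le4k+2p$ for all $s$.* For each set $I$, mark points on the admissible zeros of $\rho^{f_I}$ within distance $H+1$ of $\zeta^0$, so that every open arc of length $\delta$ there contains a marked point. By Lemma 6.1, $3H^p/\delta$ points suffice. Choose them as a function of $f_I$ alone.

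Suppose $|\Pi(s)|>4k+2p$. Every remembered slab is touched at some time, so $\ell>\delta$. Take a time interval of length $\delta$ containing $s$. During this interval at most $2k$ slabs $Z_i$ are touched. Discard from $\Pi(s)$ each $i$ for which $Z_i$ or $Z_{i-1}$ is among them. Of the remaining indices, $p$ have their times $s'$ on the same side of $s$. Call this set $I$.

On the chosen interval the path consists of admissible zeros for $f_I$, apart from possibly its last point. So it passes through a marked point $\zeta^*$. Move from $\zeta^*$ toward the chosen side. For each $i\in I$, the slab $Z_i$ is touched, and $Z_{i-1}$ is not touched earlier. List $I$ as $i_1,\dots,i_p$ in order of first touch, breaking ties arbitrarily, and put $I_\nu=\{i_\nu,\dots,i_p\}$. Before the first touch of $Z_{i_\nu}$, no slab in which $f$ differs from $f_{I_\nu}$ is touched. Therefore

$$\Gamma(f_{I_\nu},\zeta^*)\text{ touches }Z_{i_\nu}\qquad(\nu=1,\dots,p).\tag{6.2}$$

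Now fix an ordered list $i_1,\dots,i_p$ and all keys outside it. This determines $f_I$ and its marked points. Fix one marked point $\zeta^*$, and expose the keys $z_{i_1},\dots,z_{i_p}$ in order. The function $f_{I_\nu}$ is determined before $z_{i_\nu}$ is exposed. By (6.1), the event (6.2) has probability at most $H^{-8p}$. Summing over marked points and lists gives at most

$$L^p\,(3H^p/\delta)\,H^{-8p}\le H^{-5}.$$

(iii) *The sets $\Pi(s)$ are connected by legal moves of the pebble game with origin $i_0+1$, using at most $\max_s|\Pi(s)|$ pebbles.* The set of times at which $i$ is remembered is closed, by compactness of $T_i$. It contains $T_i$. Membership in it is constant on any interval that misses $T_{i-1}$.

Hence for all $s''$ sufficiently near $s$, one has $\Pi(s'')\subset\Pi(s)$, and $s\in T_{i-1}$ for each $i\in\Pi(s)\setminus\Pi(s'')$. For such an $i$, the index $i-1$ is the origin or belongs to $\Pi(s)$. Removing these pebbles in decreasing order is thus a legal passage from $\Pi(s)$ to $\Pi(s'')$, and it can be reversed. Since $[0,\ell]$ is connected, (iii) follows.

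By (i)–(iii) and Lemma 2.2(ii), no index beyond $i_0+2^{4k+2p}$ is ever remembered. Every touched index $i\ge i_0+2$ is remembered, which proves the lemma. □

The count in (ii) explains the threshold. Each remembered key costs about $n\log(1/\varepsilon)$ bits, and reaching the end of the chain requires remembering about $\log(1/\varepsilon)$ keys at once. Apart from the few keys located at the sample points, this information can be stored only in the position of the current point on the zero set.

## 7. General homotopy methods.

Lemmas 6.2 and 6.3 allow any initial segment of the keys to be known in advance. They can therefore be applied stage by stage.

**THEOREM 7.1.** *There is a constant $c>0$, depending only on $r$, such that the following holds for all $n\ge803$ and $0<\varepsilon\le1/2$. Let a homotopy method use at most $\varepsilon^{-c}$ stages and arc length $\Lambda\le\varepsilon^{-cn}$. Suppose that every homotopy it chooses is of type (A) or (B) and satisfies*

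$$N\log(Q/\varepsilon)\le c\,n\log^2(1/\varepsilon).\tag{7.1}$$

*Then there is an $f\in\mathcal F$ on which the method succeeds with probability at most $\varepsilon^{cn}$.*

*Proof.* Since $N\ge kn$, (7.1) gives $1\le k\le c\log(1/\varepsilon)$. In particular $\varepsilon$ is small when $c$ is. Let $L$ be the largest integer for which the lower bound in (5.3) is at least $\varepsilon$. Then $\log L$ is comparable to $\log(1/\varepsilon)$, and $\log H$ to $n\log(1/\varepsilon)$, with constants independent of the $c$ in the theorem.

Lemma 6.1 and (7.1) give $4k+2p\le Cc\log(1/\varepsilon)$. For small enough $c$, every homotopy chosen therefore satisfies $k\le L$ and $2^{4k+2p}<\sqrt L$. Also $\varepsilon^{-cn}\le H$, and the number of stages is at most $\sqrt L/2$.

Fix the parameter $a$, and let the keys be random. Put $i_\nu=\nu\lceil\sqrt L\rceil$ and $j_\nu=\nu HL^5$. Let $\mathcal E_\nu$ be the event that the first $\nu$ stages touch no $Z_i$ with $i\ge i_\nu$ and no $Y_j$ with $j\ge j_\nu$. The first homotopy does not depend on the keys, so Lemmas 6.2 and 6.3 show that $\mathcal E_1$ fails with probability at most $2H^{-4}$.

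For $\nu\ge1$, let $\varphi_\nu$ be the test function with $J=j_\nu$ and with the terms $i\ge i_\nu$ deleted. It depends only on the keys $z_i$, $i\le i_\nu$, and $y_j$, $j\le j_\nu+1$. On $\mathcal E_\nu$, the functions $f$ and $\varphi_\nu$ agree near every point sampled so far. The method then chooses the same next homotopy for both.

Condition on the keys just listed, and apply Lemmas 6.2 and 6.3 to the homotopy chosen for $\varphi_\nu$. The probability that $\mathcal E_\nu$ holds and $\mathcal E_{\nu+1}$ fails is at most $2H^{-4}$.

At the last stage $i_\nu\le L$ and $j_\nu\le M$. So, except with probability $\sqrt L\,H^{-4}\le\varepsilon^{cn}$, neither $Z_L$ nor $Y_M$ is touched, and by (5.3) the method fails. This holds for each $a$. Averaging over $a$ shows that one of the finitely many choices of keys gives the required $f$. □

**COROLLARY 7.1.** *For each $B\ge2$ there is an $\varepsilon_B>0$ with the following property. Let $n\ge803$ and $\varepsilon\le\varepsilon_B$, and consider any random homotopy of type (A) with $N\le Bn$ and $Q\le B$. For some $f\in\mathcal F$, with probability at least $1-\varepsilon^{cn}$, its regular zero curve has no $\varepsilon$-stationary sample point within arc length $\varepsilon^{-cn}$ of the start.*

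*Proof.* Inequality (7.1) holds as soon as $B\log(B/\varepsilon)\le c\log^2(1/\varepsilon)$. □

The corollary covers the canonical map (3.1) and the Newton homotopy $\nabla f(x)-(1-\lambda)\nabla f(a)$. It also covers the Kuhn–Tucker maps (5.11)–(5.12) and (6.6)–(6.7) of [17], applied to $f$ with the constraints $|x_i|\le2$ or $\|x\|^2\le4$. No assumption on the conditioning of these curves or on the distribution of $a$ is needed. Together with Theorem 3.1, the corollary shows that for large $n$ and small $\varepsilon$ the worst case expected arc length of the canonical homotopy is $\varepsilon^{-\Theta(n)}$.

**COROLLARY 7.2.** *Fix $B\ge7$, let $n\ge803$, and let $\varepsilon$ be sufficiently small. Consider one-stage methods of type (A) with $Q\le\varepsilon^{-B}$. To succeed with probability at least $1/2$ on every $f\in\mathcal F$ within arc length $\varepsilon^{-cn}$, such a method needs more than $cn\log(1/\varepsilon)/(B+1)$ unknowns. With $Cn\log(1/\varepsilon)$ unknowns, one such method succeeds with probability one within arc length $C\sqrt n\,\varepsilon^{-5}$.*

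*Proof.* Combine Theorems 7.1 and 4.1. □

By the last part of Theorem 4.1, the threshold is also sharp for type (B) when $\varepsilon\le1/n$. The bound on the number of stages has the right form as well, since steepest descent is a method with $O(\varepsilon^{-2})$ trivial stages.

The scope of these results should be kept in view. They are worst case statements, and the constants in the exponents have not been determined. They concern curves along which the Jacobian matrix has full rank, so simplicial algorithms and unlimited branch switching are not covered. Nor do they apply to a map built for one problem from physical knowledge, which is the kind recommended in [17, §7]. They do give that recommendation a theoretical basis. Within the model of §2, a homotopy method that has no such knowledge, and avoids exponentially long curves on all of $\mathcal F$, must either have size of order $n\log^2(1/\varepsilon)$ or more, or restart polynomially often in $1/\varepsilon$.
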